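# The Convex Relaxation of Incremental Gains Is Exact for Globally Lipschitz Systems Controllable in Small Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental gains of nonlinear systems are usually bounded through the linear differential inclusion generated by the convex hull of the Jacobians. We prove that this bound equals the incremental $\mathcal L_p$ gain, for every $1\le p\le\infty$, for all continuous-time, globally Lipschitz systems with unrestricted inputs that are globally approximately controllable in arbitrarily short time. One scalar input can be enough, whatever the number of nonlinearities. For these systems, every lower semicontinuous incremental storage function depends only on the difference of the states, and incremental exponential stability, uniform in the input, implies contraction in a constant norm.

If such a system also has additive input and linear output and is incrementally exponentially stable, the polyhedral conditions of Kousoulidis and Forni recover its incremental $\mathcal L_1$ and $\mathcal L_\infty$ gains to any accuracy. For additive systems that contract in a constant norm and have nonzero gain, the controllability assumption is also necessary for exactness to persist under bounded perturbations. Finally, for plants with this controllability property, one scalar nonlinearity and disturbances in all control channels, every globally Lipschitz static state feedback is matched in incremental gain by linear feedback plus a copy of the nonlinearity.

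## 1. Introduction

An open dynamical system defines an operator from input signals to output signals, and its incremental gain is the Lipschitz constant of that operator. This number measures the sensitivity of every trajectory to disturbances. It also enters the incremental small gain theorem [2]. We study it for systems

$$\dot x=F(x,w),\qquad z=G(x,w),\tag{1}$$

where $x\in\mathbb R^n$, $w\in\mathbb R^{n_w}$, $z\in\mathbb R^{n_z}$, and $(F,G)$ is globally Lipschitz with constant $L$. Inputs are arbitrary locally integrable functions. An important special case is the *additive* system

$$\dot x=f(x)+Bw,\qquad z=Cx.\tag{2}$$

With both trajectories starting at the origin, the incremental $\mathcal L_p$ gain is

$$\gamma_p=\sup_{w_1-w_2\in\mathcal L_p\setminus\{0\}}\frac{\|z_1-z_2\|_p}{\|w_1-w_2\|_p}\in[0,\infty].\tag{3}$$

For smooth systems, the incremental gain is governed by the linearizations along all trajectories [4]. These are hard to describe, so computations usually let the Jacobian vary arbitrarily in a convex set [3, 5]. Kousoulidis and Forni [1] follow this route to bound $\gamma_1$ and $\gamma_\infty$ for (2) by linear programming. They make three simplifications: the Jacobian is decoupled from the state, the storage function depends only on $x_1-x_2$, and that function is polyhedral.

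The first two appear to discard a great deal, since the Jacobian is a function of a state that obeys a differential equation with few inputs. State-dependent metrics [6, 7] and piecewise storage functions [8] are designed to retain this information. Sepulchre, Chaffey and Forni [9] describe trajectory-independent storage as a restriction and ask how more general storage functions can be constructed. The converse results known to us concern Lur'e systems [10], or inputs that act directly in every state direction [11].

We show that the first two simplifications lose nothing when (1) is controllable in small time, in the global approximate sense of Section 3.1. The relaxation gives the exact gain (Theorem 1), and lower semicontinuous storage functions are forced to depend only on $x_1-x_2$ (Theorem 2). For incrementally exponentially stable additive systems with this property, the loss from the third simplification can be made arbitrarily small (Theorem 3). Without controllability in small time, the relaxation can be infinitely conservative (Theorem 4).

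The assumption holds, for example, for every controllable linear system with a bounded Lipschitz nonlinearity added to it. We also obtain an exact duality between nonlinear systems, and an answer, for a class of Lur'e plants, to the question about nonlinear controllers that closes [1].

Section 2 sets up the relaxation. Section 3 states and proves the exactness results. Section 4 treats analysis and synthesis and compares with earlier work, and Section 5 gives examples.

**Notation:** $|\cdot|$ is the Euclidean norm, $|\cdot|_p$ is the vector $p$-norm, and $\|w\|_p$ is the $\mathcal L_p$ norm of $t\mapsto|w(t)|_p$. The $j$th column of $V$ is $V_j$, and $\mathbf e_j$ is the $j$th coordinate vector. Matrix inequalities are entrywise. A step function has finitely many pieces. The letter $c$ denotes constants that may change from line to line.

For a nonempty closed convex set $\mathcal Q$, the recession cone $\operatorname{rec}\mathcal Q$ consists of the directions of the half-lines in $\mathcal Q$. Equivalently, it consists of all limits of $q_k/t_k$ with $q_k\in\mathcal Q$ and $t_k\to\infty$ [13, §8]. The lineality space is $\operatorname{lin}\mathcal Q=\operatorname{rec}\mathcal Q\cap(-\operatorname{rec}\mathcal Q)$.

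## 2. Relaxed Gains and Incremental Gains

### 2.1 Gains for Linear Differential Inclusions

For a Lipschitz map $\Phi$ between Euclidean spaces, let $\mathcal J(\Phi)$ be the closed convex hull of its Jacobians at the points where it is differentiable. This compact set has two standard properties.

- **(J1)** $\Phi(a)-\Phi(b)\in\mathcal J(\Phi)(a-b)$ for all $a,b$.
- **(J2)** A closed convex set that contains $\partial\Phi$ almost everywhere contains $\mathcal J(\Phi)$.

Both follow by mollification. The Jacobians of the mollified map are averages of $\partial\Phi$, and they converge to $\partial\Phi$ at each point of differentiability.

Write $\mathcal J=\mathcal J((F,G))$. The *relaxation* of (1) is

$$\begin{bmatrix}\dot{\delta x}\\ \delta z\end{bmatrix}=J(t)\begin{bmatrix}\delta x\\ \delta w\end{bmatrix},\qquad J(t)\in\mathcal J\ \text{measurable}.\tag{4}$$

For (2), this reads $\dot{\delta x}=A(t)\delta x+B\delta w$, $\delta z=C\delta x$, with $A(t)\in\mathcal J(f)$.

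Let $\Gamma_p(\mathcal J)$, or simply $\Gamma_p$, be the supremum over $J(\cdot)$ of the induced $\mathcal L_p$ norm of (4) with $\delta x(0)=0$. By (J1) and Filippov's measurable selection lemma, the difference of any two trajectories of (1) solves (4). Hence

$$\gamma_p\le\Gamma_p(\mathcal J).\tag{5}$$

By causality, $\Gamma_p$ is also the supremum of the induced norms on finite intervals $[0,T]$. It is therefore lower semicontinuous under translations of $\mathcal J$. On $[0,T]$, the time-reversed adjoint of (4) is the system with matrix $J(T-t)^T$, so

$$\Gamma_p(\mathcal J)=\Gamma_q(\mathcal J^T),\qquad 1/p+1/q=1.\tag{6}$$

### 2.2 Certificates for Nonlinear Systems

An *incremental storage function* for a continuous supply rate $\sigma$ is a map $\psi:\mathbb R^n\times\mathbb R^n\to[0,\infty)$ such that

$$\psi(x_1(t),x_2(t))\le\psi(x_1(0),x_2(0))+\int_0^t\sigma(w_1-w_2,z_1-z_2)\,d\tau\tag{7}$$

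for all initial states, all inputs and all $t\ge0$.

The system is *incrementally exponentially stable* if there are $\kappa,\lambda>0$ such that any two trajectories with a common input satisfy

$$|x_1(t)-x_2(t)|\le\kappa e^{-\lambda t}|x_1(0)-x_2(0)|.\tag{8}$$

It *contracts in a constant norm* if (8) holds with $\kappa=1$ for some norm $|\cdot|_*$ in place of $|\cdot|$. For (2), this is equivalent to $\mu_*(A)\le-\lambda$ on $\mathcal J(f)$, where $\mu_*$ is the associated logarithmic norm [12].

The polyhedral conditions of [1] for (2) involve a finite set $\mathcal A=\{A_i\}$ and a matrix $V\in\mathbb R^{n\times m}$ whose columns have the origin in the interior of their convex hull. With $\hat z_V=[|CV_1|_1,\dots,|CV_m|_1]$, they are

$$\begin{gathered}P\ge0,\qquad [B,-B]=VP,\qquad \mathbf 1^TP=\eta_w\mathbf 1^T,\qquad \eta_z>0,\\ \operatorname{offdiag}(M_i)\ge0,\qquad A_iV=VM_i,\qquad \mathbf 1^TM_i=-\eta_z\hat z_V\quad\text{for all }i.\end{gathered}\tag{9}$$

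If $\mathcal J(f)\subseteq\mathbf{Co}\,\mathcal A$, then (9) implies $\Gamma_1\le\eta_w/\eta_z$ [1, Theorem 1 and Remark 2]. Indeed, $\delta x=Vv$, where $v\ge0$ solves $\dot v=M(t)v+P[\delta w^+;\delta w^-]$, $v(0)=0$, for a suitable $M(t)\in\mathbf{Co}\{M_i\}$, and

$$\tfrac{d}{dt}\mathbf 1^Tv\le-\eta_z|\delta z|_1+\eta_w|\delta w|_1 .$$

By (6), the same conditions for the data $(\mathcal A^T,C^T,B^T)$ bound $\Gamma_\infty$. These are the $\mathcal L_\infty$ conditions of [1, Theorem 2].

## 3. Exactness of the Relaxation

### 3.1 Controllability Preliminaries

We call (1) *controllable in small time* if, for all states $x,x'$ and all $\varepsilon>0$, some input steers $x$ to within $\varepsilon$ of $x'$ in time at most $\varepsilon$.

A vector $d$ is a *jump* if there are inputs of durations $\tau_k\to0$ that steer the origin to points converging to $d$. These inputs can be taken to be step functions, because trajectories depend continuously on the input in $\mathcal L_1$. Let $\mathcal K$ be the set of jumps.

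By Gronwall's inequality, the difference $e$ of two trajectories with a common input satisfies

$$|e(\tau)-e(0)|\le(\exp(L\tau)-1)\,|e(0)|,\tag{10}$$

however large the input is. So the inputs that realize a jump $d$ steer every state $x$ to $x+d+o(1)$, uniformly on bounded sets. It follows that $\mathcal K$ is closed under addition, and that controllability in small time means $\mathcal K=\mathbb R^n$.

Along a subspace of jumps, the state can be prescribed at will for most of the time.

**Lemma 1 (Tracking in measure).** *Let $\mathcal U\subseteq\mathcal K$ be a subspace, let $\Pi$ be a linear projection onto $\mathcal U$, and put $\Pi'=I-\Pi$. Given step functions $s:[0,T]\to\mathcal U$ and $\omega:[0,T]\to\mathbb R^{n_w}$, let*

$$\dot\zeta=\Pi'F(s+\zeta,\omega),\qquad \zeta(0)=0.$$

*There is a constant $c$ such that, for each $h\in(0,1)$, some step input $w$ and its trajectory from the origin satisfy*

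$$w=\omega\quad\text{and}\quad|x-s-\zeta|\le ch$$

*outside a set of measure at most $hT$. Moreover, $|\Pi'x(T)-\zeta(T)|\le ch$.*

*Proof.* Partition $[0,T]$ into intervals $[t_i,t_{i+1})$ of lengths $h_i\le h$ on which $(s,\omega)$ equals a constant $(s_i,\omega_i)$. At time $t_i$, execute the jump $s_i-\Pi x(t_i)\in\mathcal U$, with duration and error both at most $hh_i$. Apply $w=\omega_i$ for the rest of the interval. The jumps take total time at most $hT$.

Put $a_i=|\Pi'x(t_i)-\zeta(t_i)|$ and $\rho=x-s_i-\zeta$. Since $\dot\zeta$ is bounded, both $|\rho|$ and $|\Pi'x-\zeta|$ are at most $a_i+chh_i$ at the end of the jump. On the rest of the interval,

$$|\dot\rho|\le L|\rho|+c,\qquad \Big|\tfrac{d}{dt}(\Pi'x-\zeta)\Big|\le c|\rho|.$$

The first inequality gives $|\rho|\le c(a_i+h)$. The second then gives

$$a_{i+1}\le(1+ch_i)a_i+chh_i.$$

Since $a_0=0$ and $\sum h_i=T$, we obtain $a_i\le ch$ for all $i$. Both claims follow. $\square$

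Controllability in small time can be tested by the recursion

$$\mathcal S_0=\{0\},\qquad \mathcal Q_j=\overline{\mathbf{Co}}\big(\mathcal S_j+F(\mathcal S_j\times\mathbb R^{n_w})\big),\qquad \mathcal S_{j+1}=\operatorname{lin}\mathcal Q_j.\tag{11}$$

The subspaces increase and become stationary after at most $n$ steps. Write $\mathcal S=\mathcal S_n$ and $\mathcal Q=\mathcal Q_n$, so that $\operatorname{lin}\mathcal Q=\mathcal S$. For a linear system, $\mathcal S$ is Kalman's controllable subspace.

**Proposition 1 (Controllability test).** *Every vector in $\mathcal S$ is a jump. If $\mathcal S\ne\mathbb R^n$ and $\Pi'$ is the orthogonal projection onto $\mathcal S^\perp$, there are $\ell\in\mathcal S^\perp\setminus\{0\}$ and $c_0>0$ such that*

$$\ell^TF(x,w)\ge|\Pi'F(x,w)|-c_0(1+|\Pi'x|)\quad\text{for all }x,w.\tag{13}$$

*The system is controllable in small time if and only if $\mathcal S=\mathbb R^n$.*

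*Proof.* Clearly $\mathcal S_0\subseteq\mathcal K$. Suppose $\mathcal S_j\subseteq\mathcal K$, take $d\in\mathcal S_{j+1}$, and let $\Pi_j'$ be the orthogonal projection onto $\mathcal S_j^\perp$. For $\tau\in(0,1]$, the point $F(0,0)+d/\tau$ lies in $\mathcal Q_j$. Hence some finite convex combination

$$q=\sum_i\theta_i\Pi_j'F(s_i,\omega_i),\qquad s_i\in\mathcal S_j,$$

is within distance $1$ of $\Pi_j'(F(0,0)+d/\tau)$.

Let $(s,\omega)$ cycle through the pairs $(s_i,\omega_i)$ with time fractions $\theta_i$. If the cycling is fast enough, $u(t)=\int_0^t\Pi_j'F(s,\omega)$ satisfies $|u(t)-tq|\le\tau$ on $[0,\tau]$. Thus $|u|\le c$ and $u(\tau)=\Pi_j'd+O(\tau)$, with constants independent of $\tau$.

The solution $\zeta$ in Lemma 1 obeys $|\zeta(t)-u(t)|\le L\int_0^t|\zeta|$. Gronwall's inequality gives $|\zeta|\le c$, and then $\zeta(\tau)=\Pi_j'd+O(\tau)$. Lemma 1, followed by one more jump in $\mathcal S_j$, reaches $d+O(\tau)$ in time at most $2\tau$. So $d\in\mathcal K$, and $\mathcal S\subseteq\mathcal K$ by induction.

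Now let $\mathcal S\ne\mathbb R^n$. The closed convex set $\Pi'\mathcal Q=\mathcal Q\cap\mathcal S^\perp$ contains no line, so its recession cone is pointed. Choose a nonzero $\ell\in\mathcal S^\perp$ with $\ell^Td\ge2|d|$ on that cone. Then $\ell^Tq-|q|$ is bounded below on $\Pi'\mathcal Q$. Otherwise an unbounded sequence would yield a unit recession direction with $\ell^Td\le1$. Finally, $\Pi'F(x,w)$ is within $L|\Pi'x|$ of $\Pi'F(x-\Pi'x,w)\in\Pi'\mathcal Q$. This proves (13).

For any $x_0$, set

$$y=\Pi'(x-x_0),\qquad W=\operatorname{sat}\frac{\ell^Ty}{1+|y|},$$

where $\operatorname{sat}$ clips to $[-1,1]$. Along a trajectory, $\dot W=0$ almost everywhere on $\{|W|=1\}$. Almost everywhere else, (13) gives

$$\dot W\ge\frac{\ell^T\dot y-|W||\dot y|}{1+|y|}\ge-c_0(1+|\Pi'x_0|).\tag{14}$$

With $x_0=0$, every trajectory from the origin has $W\ge-c_0t$ at time $t$. Since $W<0$ at the point $-\ell$, this vector is not a jump. $\square$

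Directions in which the system is affine need not be controlled. Let $\mathcal N$ be the subspace of all $a\in\mathbb R^n$ such that, for every real $t$, the difference $(F,G)(x+ta,w)-(F,G)(x,w)$ is independent of $(x,w)$. Our main condition is

$$\mathcal S+\mathcal N=\mathbb R^n.\tag{12}$$

It holds for every system that is controllable in small time, and for every linear system.

### 3.2 Exact Gain Conditions

**Theorem 1 (Exact incremental gains).** *If the globally Lipschitz system (1) satisfies (12), then*

$$\gamma_p=\Gamma_p(\mathcal J)\qquad\text{for every }1\le p\le\infty,$$

*whether these numbers are finite or infinite.*

**Theorem 2 (State-independent storage functions).** *Let (1) be globally Lipschitz.*

*(a) Every lower semicontinuous incremental storage function satisfies $\psi(x_1+d,x_2+d)=\psi(x_1,x_2)$ for all $d\in\mathcal S$. If $\mathcal S=\mathbb R^n$, it depends only on $x_1-x_2$.*

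*(b) If (12) and (8) hold, the system contracts at the same rate $\lambda$ in a constant norm with $|\cdot|\le|\cdot|_*\le\kappa|\cdot|$.*

*(c) If the system is additive, $\mathcal S=\mathbb R^n$ and $\gamma_1<\infty$, some seminorm of $x_1-x_2$ is a storage function for the supply rate $\gamma_1|w_1-w_2|_1-|z_1-z_2|_1$. It is a norm if any two distinct initial states give different outputs for some common input.*

**Theorem 3 (Completeness of the polyhedral conditions).** *Let the globally Lipschitz additive system (2) satisfy (12) and be incrementally exponentially stable. For every $\gamma>\gamma_1$ there are $V$ and $\varepsilon_0>0$ such that (9) is feasible, with $\eta_w/\eta_z=\gamma$, for every finite set $\mathcal A$ whose elements are within $\varepsilon_0$ of $\mathcal J(f)$.*

*Consequently, $\gamma_1$ is the infimum of $\eta_w/\eta_z$ over all $m$ and all solutions of (9) with $\mathcal J(f)\subseteq\mathbf{Co}\,\mathcal A$. If $\mathcal J(f)$ is a polytope, $\mathcal A$ can be fixed to be its vertex set. The same statements hold for $\gamma_\infty$ with the transposed data.*

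**Theorem 4 (Necessity of controllability).** *Let the globally Lipschitz additive system (2) contract in a constant norm and have $\gamma_1>0$. The following are equivalent.*

*(i) The system is controllable in small time.*

*(ii) The equality $\gamma_p=\Gamma_p$ holds for all $p$ whenever $f$ is replaced by a globally Lipschitz $g$ with $g-f$ bounded.*

*If (i) fails, $g$ can be chosen equal to $f$ outside an arbitrarily small ball, so that the new system is incrementally exponentially stable and has $\gamma_p<\infty=\Gamma_p$ for every $p$.*

The intuition comes from the double integrator $\dot x_1=x_2$, $\dot x_2=w$. Its two states cannot track independent signals uniformly. They can do so outside a set of small measure, because brief spikes in $x_2$ reposition $x_1$. A bounded Jacobian makes the variational dynamics insensitive to what happens on such a set. As far as increments are concerned, the state is therefore a free scheduling signal.

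**Remark 1.** The lower bound in Theorem 1 uses bounded inputs of finite duration. So the gain over inputs with $|w(t)|\le R$ increases to $\Gamma_p$ as $R\to\infty$. We make no exactness claim for a fixed $R$, or in discrete time.

**Remark 2.** Suppose that $\mathcal S=\mathbb R^n$ and that the distance of a continuous Riemannian metric is nonincreasing under every common input. Theorem 2(a) with $\sigma=0$ shows that the distance is translation invariant, so the metric is constant.

### 3.3 Proofs

Fix $T$, a vector $\delta x(0)$ and a bounded signal $\delta w$ on $[0,T]$. For a step input $w$ and $\varepsilon>0$, let $(x,z)$ be the response to $w$ from the origin. Let $(x',z')$ be the response to $w+\varepsilon\delta w$ from $\varepsilon\delta x(0)$. We call $(x'-x,z'-z)/\varepsilon$ a *normalized difference*. It is a solution of (4) with the given data.

**Lemma 2 (Density of normalized differences).** *Under (12), normalized differences are dense among the solutions of (4) with the given $\delta x(0)$ and $\delta w$, for uniform convergence of $\delta x$ and of $t\mapsto\int_0^t\delta z$.*

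*Proof.* We first reduce to switching among actual Jacobians. Approximate $J(\cdot)$ in $\mathcal L_1$ by step functions whose values are finite convex combinations of Jacobians. Then replace each combination by fast cycling through its terms. This gives step functions $J_k$, with Jacobians as values, such that

$$\int_0^t(J_k-J)[\delta x;\delta w]\,d\tau\to0\quad\text{uniformly in }t.$$

By Gronwall's inequality, the corresponding solutions converge in the stated sense. We may thus assume that $J(t)=\partial\Phi(\xi(t),\omega(t))$, where $\Phi=(F,G)$ and $(\xi,\omega)$ is a step function whose values are points of differentiability.

Consider the remainder

$$R_\varepsilon(t,x,w)=\frac{\Phi(x+\varepsilon\delta x(t),\,w+\varepsilon\delta w(t))-\Phi(x,w)}{\varepsilon}-J(t)\begin{bmatrix}\delta x(t)\\ \delta w(t)\end{bmatrix}.$$

It is bounded uniformly in $\varepsilon,t,x,w$. It is Lipschitz in $x$ with constant $2L/\varepsilon$, and it is unchanged when an element of $\mathcal N$ is added to $x$. Since $(\xi,\omega)$ takes finitely many values,

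$$\sup_t|R_\varepsilon(t,\xi(t),\omega(t))|\to0\quad\text{as }\varepsilon\to0.$$

By (12), there is a projection $\Pi$ onto $\mathcal S$ with $\ker\Pi\subseteq\mathcal N$. Apply Lemma 1 with $\mathcal U=\mathcal S$, $s=\Pi\xi$ and $h=\varepsilon^2$. We have $s+\zeta-\xi=\zeta-\Pi'\xi\in\mathcal N$. So, outside a set of measure at most $\varepsilon^2T$, the resulting trajectory satisfies

$$|R_\varepsilon(t,x(t),w(t))|\le|R_\varepsilon(t,\xi(t),\omega(t))|+c\varepsilon.$$

Therefore $\int_0^T|R_\varepsilon(t,x(t),w(t))|\,dt\to0$.

Put $e=(x'-x)/\varepsilon$. Both $|\dot e-\dot{\delta x}|$ and $|(z'-z)/\varepsilon-\delta z|$ are at most $L|e-\delta x|+|R_\varepsilon(t,x,w)|$. Since $e(0)=\delta x(0)$, Gronwall's inequality gives $e\to\delta x$ uniformly. The outputs then converge in $\mathcal L_1[0,T]$. $\square$

*Proof of Theorem 1.* Take a solution of (4) on $[0,T]$ with $\delta x(0)=0$ and $\delta w$ bounded. Extend all inputs by zero after $T$. By (3), the output of every normalized difference has $\mathcal L_p$ norm at most $\gamma_p\|\delta w\|_p$.

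These outputs are uniformly bounded on $[0,T]$. Lemma 2 therefore provides a sequence of them converging to $\delta z$ weak-$*$ in $\mathcal L_\infty[0,T]$. Each $\mathcal L_p$ norm is lower semicontinuous for this convergence, so

$$\|\delta z\|_{\mathcal L_p[0,T]}\le\gamma_p\|\delta w\|_p.$$

Bounded signals are dense in $\mathcal L_p[0,T]$, and $T$ and $J(\cdot)$ are arbitrary. Hence $\Gamma_p\le\gamma_p$. The reverse inequality is (5). $\square$

*Proof of Theorem 2.* (a) Apply the inputs that realize a jump $d\in\mathcal S$ to both initial states. The endpoints converge to $x_1+d$ and $x_2+d$. The input difference is zero, and the output difference stays bounded by (10). So the integral in (7) tends to zero. Lower semicontinuity gives $\psi(x_1+d,x_2+d)\le\psi(x_1,x_2)$. The jump $-d$ gives the reverse inequality.

(b) By Lemma 2, every solution of (4) with $\delta w=0$ inherits the bound $|\delta x(t)|\le\kappa e^{-\lambda t}|\delta x(0)|$. Define

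$$|v|_*=\sup\{e^{\lambda t}|\delta x(t)|:\ t\ge0,\ \delta x\text{ solves (4) with }\delta w=0,\ \delta x(0)=v\}.$$

This is a norm between $|\cdot|$ and $\kappa|\cdot|$. Concatenating signals $J(\cdot)$ shows that $|\delta x(t)|_*\le e^{-\lambda t}|\delta x(0)|_*$. This applies in particular to differences of trajectories with a common input.

(c) For $\varepsilon\ge0$, define

$$\psi_\varepsilon(v)=\sup_{A(\cdot)}\int_0^\infty\big(|C\delta x|_1+\varepsilon|\delta x|\big)\,dt,\qquad \dot{\delta x}=A(t)\delta x,\quad\delta x(0)=v,\tag{15}$$

where $A(t)\in\mathcal J(f)$. This function is subadditive and absolutely homogeneous, though possibly infinite. Along unforced solutions, concatenation gives

$$\psi_\varepsilon(\delta x(t))+\int_0^t\big(|C\delta x|_1+\varepsilon|\delta x|\big)\,d\tau\le\psi_\varepsilon(\delta x(0)).\tag{16}$$

Letting $\delta w$ approach a unit impulse in channel $j$ shows that $\psi_0(B_j)\le\Gamma_1$. By Theorem 1, $\Gamma_1=\gamma_1$.

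The set $\mathcal R=\{\psi_0<\infty\}$ is thus a subspace containing the range of $B$. By (16), it is invariant under $\exp(tA)$ for $t\ge0$ and $A\in\mathcal J(f)$, and hence under $A$. By (J1), $F(\mathcal R\times\mathbb R^{n_w})\subseteq f(0)+\mathcal R$. Induction in (11) gives $\mathcal S\subseteq\mathcal R$. So $\psi_0$ is a seminorm on $\mathbb R^n$.

Now continue a forced solution on $[0,t]$ with $\delta w=0$ and an arbitrary $A(\cdot)$. Variation of constants and Tonelli's theorem give

$$\int_0^\infty|C\delta x|_1\le\psi_0(\delta x(0))+\int_0^t\psi_0(B\delta w)\le\psi_0(\delta x(0))+\gamma_1\int_0^t|\delta w|_1.$$

Taking the supremum over continuations yields (7) for $\psi_0(x_1-x_2)$. If $\psi_0(v)=0$, the initial states $0$ and $v$ give the same output under every common input. This proves the last claim. $\square$

*Proof of Theorem 3.* The proof of Theorem 2(b) shows that the relaxation is uniformly exponentially stable. So $\psi=\psi_\varepsilon$ in (15) is a norm for $\varepsilon>0$, and

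$$\psi(B_j)\le\Gamma_1+\varepsilon\kappa|B_j|/\lambda.$$

Since $\Gamma_1=\gamma_1<\gamma$, we can fix $\varepsilon>0$ with $\psi(B_j)\le\gamma$ for all $j$.

Apply (16) to a constant $A\in\mathcal J(f)$ over a short time $h$. Uniformly in $A$ and in $v$ with $\psi(v)=1$,

$$\psi((I+hA)v)+h|Cv|_1\le1-h\varepsilon|v|+O(h^2).$$

Fix a small $h>0$. There are then $\rho\in(0,1)$ and $\varepsilon_0>0$ such that the left side is at most $1-\rho$ for every $A$ within $\varepsilon_0$ of $\mathcal J(f)$.

Let the columns of $V$ form a finite symmetric subset of the unit sphere of $\psi$. Include $\pm B_j/\psi(B_j)$ for each nonzero $B_j$, and take enough columns that their convex hull contains $\{\psi\le1-\rho\}$. For any vector $u$ and any $r\ge\psi(u)/(1-\rho)$, we can write $u$ as a nonnegative combination of the columns with total weight exactly $r$. Any surplus weight is split equally between two opposite columns.

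For $u=(I+hA_i)V_j$, we may take $r=1-h|CV_j|_1$. This gives matrices $Z_i\ge0$ with

$$VZ_i=(I+hA_i)V,\qquad \mathbf 1^TZ_i=\mathbf 1^T-h\hat z_V.$$

Then $M_i=(Z_i-I)/h$ satisfies (9) with $\eta_z=1$. Each $\pm B_j$ is $\psi(B_j)$ times a column of $V$. Adding surplus weight in the same way gives $P$ with $\eta_w=\gamma$.

The statement about the infimum follows from the upper bound in Section 2.2, because a compact convex set has arbitrarily close outer polytopic approximations.

The construction used only the exponential stability and the $\mathcal L_1$ gain of the relaxation. The transposed relaxation is exponentially stable, since its transition matrices are transposes of transition matrices of the original. By (6) and Theorem 1, its $\mathcal L_1$ gain is $\gamma_\infty$. This proves the $\mathcal L_\infty$ statements. $\square$

*Proof of Theorem 4.* Closed convex sets at finite Hausdorff distance have the same recession cone. So a bounded change of $f$ leaves every $\mathcal S_j$ unchanged, and (i) implies (ii) by Theorem 1.

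Suppose that $\mathcal S\ne\mathbb R^n$, and take $\ell$ and $\Pi'$ from Proposition 1. Note that $\Pi'B=0$. We will flatten $f$ near a point where trajectories cannot stay.

*The perturbation.* Since $\Gamma_1\ge\gamma_1>0$, some transition matrix $\Psi$ of the relaxation has $C\Psi B\ne0$. By the first paragraph of the proof of Lemma 2, which does not use (12), we may take $\Psi$ to be generated by switching among finitely many Jacobians $\partial f(\xi_i)$.

The map $f$ is onto, because $\dot x=f(x)-b$ is contracting and so has an equilibrium for every $b$. The open set $\{\ell^Tf>0\}$ is therefore nonempty. Choose $x_0$ in it, different from all the $\xi_i$, and put $a=\ell^Tf(x_0)$. For $r,\varepsilon\in(0,1)$ with $r<\min_i|\xi_i-x_0|$, define

$$g(x)=f(x_0)+\chi(x)\big(f(x)-f(x_0)\big),$$

where $\chi(x)$ is $1+\varepsilon\log(|x-x_0|/r)$ clipped to $[0,1]$.

Then $g=f$ for $|x-x_0|\ge r$, $g$ is constant near $x_0$, and $|g-f|\le Lr$. Almost everywhere, $\partial g$ differs from $\chi\,\partial f$ by a matrix of norm at most $L\varepsilon$. By (J2) and convexity of $\mu_*$, we have $\mu_*\le c_1\varepsilon$ on $\mathcal J(g)$, with $c_1$ independent of $r$ and $\varepsilon$.

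*The relaxed gains are infinite.* The set $\mathcal J(g)$ contains $0$ and all the $\partial f(\xi_i)$. Choose $v$ with $C\Psi Bv\ne0$. Apply $\delta w=v$ with $A=0$ for a time $T$. Then set $\delta w=0$, generate $\Psi$, and return to $A=0$ forever. The output is eventually the constant $T\,C\Psi Bv$. This gives $\Gamma_p=\infty$ for $p<\infty$. Letting $T\to\infty$ gives it for $p=\infty$.

*The true gains are finite.* Inequality (13) holds for $g$ with a larger constant, independent of $r$ and $\varepsilon$. So the function $W$ centered at $x_0$ satisfies $\dot W\ge-c_2$ along all trajectories of the new system, with $c_2$ independent of $r$ and $\varepsilon$.

On the ball $\mathcal B=\{|x-x_0|\le2r\}$, we have $y=O(r)$, $W=O(r)$ and $\dot y=\Pi'f(x_0)+O(r)$, uniformly in $\varepsilon$ and in the input. Fix $r$ so small that the first inequality in (14) gives $\dot W\ge a/2$ there.

Suppose a trajectory spends time $t_{\rm out}$ outside $\mathcal B$ during an interval of length $t$. Since $|W|\le1$,

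$$2\ge\tfrac a2(t-t_{\rm out})-c_2t_{\rm out}.$$

Hence $t_{\rm out}\ge\theta t-c_3$, where $\theta=a/(a+2c_2)$ and $c_3=4/(a+2c_2)$.

Consider two trajectories whose difference $e$ satisfies $|e|\le r$ on $[0,T]$. Whenever $x_1\notin\mathcal B$, the maps $g$ and $f$ agree at both states. By (J1), almost everywhere,

$$\tfrac{d}{dt}|e|_*\le\nu(t)|e|_*+|B(w_1-w_2)|_*,$$

where $\nu=-\lambda$ when $x_1\notin\mathcal B$ and $\nu=c_1\varepsilon$ otherwise. Put $\lambda'=\lambda\theta/2$ and choose $\varepsilon$ with $c_1\varepsilon\le\lambda'$. With $\kappa'=\exp(\lambda c_3)$, we obtain

$$|e(t)|_*\le\kappa'\exp(-\lambda't)\,|e(0)|_*+\kappa'\int_0^t\exp(-\lambda'(t-\tau))\,|B(w_1-w_2)|_*\,d\tau.\tag{17}$$

For an arbitrary pair of trajectories, divide the segment joining their initial states and inputs into equal parts. If the division is fine enough, consecutive trajectories stay within $r$ of each other on $[0,T]$. Summing (17) over the parts proves it for the original pair, with the same constants. This gives incremental exponential stability, and Young's convolution inequality gives $\gamma_p<\infty$. $\square$

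## 4. Computing Exact Gains

### 4.1 Analysis

Condition (12) can often be verified by inspection.

**Proposition 2 (Classes with exact relaxations).** *Let the system be globally Lipschitz.*

*(a) If $F(x,w)=Ax+Bw+o(|x|+|w|)$ at infinity and $(A,B)$ is controllable, then $\mathcal S=\mathbb R^n$.*

*(b) In (2), let $B=\mathbf e_1$. Suppose that, for $2\le i\le n$, the component $f_i$ depends only on $x_{i-1},\dots,x_n$, and $t\mapsto f_i(t\mathbf e_{i-1})$ is unbounded above and below. Then $\mathcal S=\mathbb R^n$.*

*(c) In (2), let $f(x)=Ax+E\phi(Hx)$. If the rational matrix $H(sI-A)^{-1}B$ has full row rank, then (12) holds.*

*Proof.* (a) For $x\in\mathcal S_j$ and any $w$, the vectors $\pm(Ax+Bw)=\lim_{t\to\infty}F(\pm tx,\pm tw)/t$ lie in $\operatorname{rec}\mathcal Q_j$. Hence $\mathcal S_{j+1}\supseteq A\mathcal S_j+\operatorname{range}B$.

(b) We have $\mathbf e_1\in\mathcal S_1$. Suppose $\mathbf e_1,\dots,\mathbf e_j\in\mathcal S_j$ with $j<n$. Component $j+1$ of $f(t\mathbf e_j)$ takes every real value, and the later components are constant. So $\mathcal Q_j$ contains a line parallel to $\mathbf e_{j+1}$.

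(c) We have $\ker H\subseteq\mathcal N$ and $\operatorname{range}B\subseteq\mathcal S$. For $v\in\mathcal S\cap\ker H$, the line $f(\mathbb Rv)=f(0)+\mathbb RAv$ lies in $\mathcal Q$, so $Av\in\mathcal S$. Choose $Y$ with $YH=-A$ on a complement of $\mathcal S\cap\ker H$ in $\mathcal S$. Then $\mathcal S$ is invariant under $A+YH$.

For large real $s$, the columns of $X(s)=H(sI-A-YH)^{-1}B$ therefore lie in $H\mathcal S$. The identity

$$\big(I-H(sI-A)^{-1}Y\big)X(s)=H(sI-A)^{-1}B$$

shows that $X(s)$ has full row rank. Thus $H$ maps $\mathcal S$ onto its whole target space, and $\mathcal S+\ker H=\mathbb R^n$. $\square$

For asymptotically linear systems, the relaxation has an exact meaning even without controllability.

**Corollary 1 (Robust bounds).** *Let (1) be globally Lipschitz, with $F(x,w)=Ax+Bw+o(|x|+|w|)$ and $B\ne0$. Any upper bound on $\gamma_p$ that remains valid under all sufficiently small changes of $A$ is at least $\Gamma_p(\mathcal J)$.*

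*Proof.* There are $\Delta_k\to0$ such that $(A+\Delta_k,B)$ is controllable. Apply Theorem 1 to the perturbed systems, and use the lower semicontinuity of $\Gamma_p$. $\square$

The adjoint relation that [1] establishes between gain bounds becomes a relation between the gains themselves.

**Corollary 2 (Nonlinear duality).** *Let two globally Lipschitz systems satisfy (12). If their sets $\mathcal J$ coincide, so do their incremental $\mathcal L_p$ gains. If the sets are transposes of each other, the incremental $\mathcal L_p$ gain of one equals the incremental $\mathcal L_q$ gain of the other, where $1/p+1/q=1$.*

*Proof.* Combine Theorem 1 with (6). $\square$

### 4.2 Synthesis

In the non-incremental peak-to-peak problem, static linear state feedback can be suboptimal even for linear plants, which motivates static nonlinear feedback [14, 15]. For this reason, [1] proposes nonlinear synthesis as a next step. Theorem 1 identifies the nonlinear feedbacks needed for the incremental problem for plants

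$$\dot x=Ax+E\phi(Hx)+Bw+B_uu,\qquad z=Cx+D_uu,\tag{18}$$

where $\phi:\mathbb R\to\mathbb R$ is globally Lipschitz and $H$ is a nonzero row vector.

**Theorem 5 (Structure of optimal static feedback).** *Suppose that $\operatorname{range}B_u\subseteq\operatorname{range}B$, and that (18) with $u=0$ is controllable in small time from $w$. For every globally Lipschitz feedback $u=k(x)$, there are matrices $K$ and $K_\phi$ such that*

$$u=Kx+K_\phi\,\phi(Hx)$$

*achieves an incremental $\mathcal L_p$ gain no larger than that of $k$, for all $1\le p\le\infty$ simultaneously. If $\phi$ is affine, one can take $K_\phi=0$.*

*Proof.* The term $B_uk(x)$ can be absorbed into $Bw$, so feedback does not change the sets in (11). Theorem 1 therefore applies to every closed loop.

Let $\mathcal D=\mathcal J\big(x\mapsto(\phi(Hx),k(x))\big)$. By (J2), the closed-loop set $\mathcal J$ is the image of $\mathcal D$ under an affine map that does not depend on $k$. It suffices to find a feedback of the stated form whose corresponding set is contained in $\mathcal D$.

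Choose coordinates $x=(s,y)$ with $s=Hx$. For a positive integer $R$, average the Jacobians over $y\in[-R,R]^{n-1}$. By Fubini's theorem, for almost every $s$ and every $R$, this gives an element

$$\big(\phi'(s)H,\ [a_R(s),b_R(s)]\big)\in\mathcal D.$$

Here $b_R(s)$ is the average of $\partial_yk(s,\cdot)$. Each of its columns is $1/(2R)$ times an average of differences of $k$ between opposite faces of the cube. Since $k$ is Lipschitz,

$$|b_R(s)-b_R(s')|\le c|s-s'|/R.$$

Write $\mathcal J(\phi)=[\alpha,\beta]$. By (J2), we can choose $s_j,s_j'$ outside the exceptional null set with $\phi'(s_j)\to\alpha$ and $\phi'(s_j')\to\beta$. Take $R_j\ge j|s_j-s_j'|$ and pass to a convergent subsequence. We obtain elements $(\alpha H,[a,b])$ and $(\beta H,[a',b])$ of $\mathcal D$ with the same block $b$.

Set $K_\phi=(a'-a)/(\beta-\alpha)$, or $K_\phi=0$ if $\alpha=\beta$. Set $K=[a,b]-\alpha K_\phi H$. The set corresponding to the new feedback is

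$$\{(\theta H,\ K+\theta K_\phi H):\ \theta\in[\alpha,\beta]\}.$$

Its endpoints lie in the convex set $\mathcal D$, so the whole segment does. $\square$

When $D_u=0$, the closed-loop vertices in (9) are $A+B_uK+\theta(E+B_uK_\phi)H$ with $\theta\in\{\alpha,\beta\}$. They are affine in $(K,K_\phi)$. For fixed $V$, the synthesis step of [1] thus remains a linear program after the single column $K_\phi$ is added.

### 4.3 Comparison with Other Approaches

The closest precedent we know for Theorem 1 is due to Fromion, Safonov and Scorletti [10], who give necessary and sufficient conditions for incremental stability of Lur'e systems. See the account in [16], and the related obstruction to multipliers in [17]. The idea of using an exogenous input to schedule the slope of a nonlinearity belongs to this line of work, and the case in Proposition 2(c) should be regarded as a version of it. That case needs at least as many inputs as nonlinear arguments. Theorem 1 needs neither this invertibility nor a Lur'e structure.

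Duvall and Sontag [11] show that a Riemannian contraction metric must be constant when large constant inputs can push the state in all directions. For globally Lipschitz systems, Theorem 2(a) replaces direct actuation by controllability and covers nonsmooth storage functions. Theorem 2(b) produces a constant norm without assuming any metric.

Several of our tools are classical. Lemma 1 and Proposition 1 adapt the saturation method of Jurdjevic and Kupka [21] and Agrachev and Sarychev [22]. Related subspace recursions appear for piecewise linear systems in [23], and controllability under bounded perturbations goes back to Lukes [24]. For linear inclusions, extremal norms, extremal storage functions and polyhedral approximations are well established [18, 19, 20]. The constructions in Theorems 2(b), 2(c) and 3 follow that pattern. Lemma 2 is what makes them necessary conditions for an individual nonlinear system.

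Feedback containing a copy of the plant nonlinearity is a known design choice, used for example in [25]. Theorem 5 gives conditions under which no globally Lipschitz static feedback improves on it.

## 5. Examples

### 5.1 A Cascade

Let $a>1$, and let $\phi(s)=as$ for $s\ge0$ and $\phi(s)=s/a$ for $s<0$. Consider

$$\dot x_1=-x_1+w,\qquad \dot x_2=-x_2+\phi(x_1),\qquad \dot x_3=-x_3+\phi^{-1}(x_2),\qquad z=x_3.$$

The steady-state map is the identity. At every equilibrium with $w\ne0$, the two slopes cancel and the linearization is $1/(s+1)^3$, which has gain $1$.

The relaxation lets the two slopes vary independently in $[1/a,a]$. Its impulse response is nonnegative and increases with both slopes, so $\Gamma_p=a^2$. Proposition 2(b) and Theorem 1 give $\gamma_p=a^2$ for every $p$. The polyhedral norm $a^2|v_1|+a|v_2|+|v_3|$ of the state difference $v$ certifies this value for $p=1$. The whole gap between the equilibrium lower bound and the polyhedral upper bound is due to the lower bound.

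### 5.2 Neural Networks

Let $\Lambda$ be diagonal with distinct positive entries, and let $E$ be invertible. Let the column $B$ and the row $C$ have no zero entries. Let $\phi$ be a bounded Lipschitz activation, applied entrywise, with slope interval $[\alpha,\beta]$. Consider the Hopfield network and the firing-rate network

$$\begin{aligned}\dot x&=-\Lambda x+E\phi(x)+Bw,& z&=Cx,\\ \dot x&=-\Lambda x+\phi(E^Tx)+C^Tw,& z&=B^Tx.\end{aligned}$$

Both satisfy Proposition 2(a), with one input and $n$ nonlinearities. Their sets $\mathcal J(f)$ are $\{-\Lambda+E\Theta\}$ and its transpose, where $\Theta$ ranges over the diagonal matrices with entries in $[\alpha,\beta]$.

By Corollary 2, the incremental $\mathcal L_1$ gain of either network equals the incremental $\mathcal L_\infty$ gain of the other. The gains depend on the activation only through $[\alpha,\beta]$. In particular, $\tanh$ and the unit saturation give identical gains.

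### 5.3 Reachability Alone Is Not Enough

The system

$$\dot x_1=-x_1-x_2+\max(x_3,0),\qquad \dot x_2=x_1-x_2,\qquad \dot x_3=-x_3+w,\qquad z=x$$

contracts in the Euclidean norm and has $\mathcal S=\mathbb R\mathbf e_3$. In the proof of Theorem 4, we can take $\ell=2\mathbf e_1$ and place the ball near $(-1,0,-1)$, inside $\{x_3<0\}$.

Trajectories with $x_3\ge0$ are unaffected by the perturbation. At time $2\pi$, their coordinates $(x_1,x_2)$ fill a convex cone whose closure contains $e^{-t}(\cos t,\sin t)$ for $0\le t\le2\pi$. This cone is dense in the plane, and a final jump sets $x_3$ arbitrarily.

The perturbed system thus has a dense reachable set, full state output and finite incremental gains, yet $\Gamma_p=\infty$. The short-time requirement cannot be dropped.

## 6. Conclusions

For globally Lipschitz systems that are controllable in small time with unrestricted inputs, the convex hull of the Jacobians determines every incremental $\mathcal L_p$ gain. State-dependent storage functions cannot improve on it. For additive, incrementally exponentially stable systems in this class, the polyhedral conditions of [1] characterize the incremental $\mathcal L_1$ and $\mathcal L_\infty$ gains.

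These results concern the optimal value of the polyhedral problem. They do not guarantee that the local search in [1] finds it. We also leave open how quickly amplitude-limited gains approach the global gain, and whether Theorem 5 has a counterpart for several nonlinearities or for dynamic controllers.
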